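# Calibration under General Sequential Randomization: A Reduction to Simple Randomization

Claude

*Autonomous unpublished manuscript*

## Abstract

Sequential experiments often assign treatment on the basis of continuous covariates, prognostic scores or earlier outcomes. The calibration estimator of Ma, Wu and Zhang (2026) combines many sources of auxiliary information with no loss of efficiency, but its theory requires the assignments to depend on the data only through the strata. We remove this requirement. We show that a sequential experiment whose time-averaged assignment probabilities converge uniformly contains $(1-o(1))n$ units that form a simply randomized experiment, up to vanishing total variation. The analyst can find these units from the assignment rule, which may be deterministic, response-adaptive and arbitrarily complex. Computed on the retained units, the calibration estimator has the same normal limit, variance estimator and no-harm property as under stratified designs. A variant allows covariate-dependent allocation and $o(n)$ calibration constraints. Conversely, the experiment can be simulated from $(1+o(1))n$ simply randomized units, so efficiency bounds carry over as well. Our condition on the design is necessary for the reduction when the rule is non-random, and no estimator that ignores the rule is root-$n$ consistent over the class.

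## 1 Introduction

Covariate-adaptive randomization (CAR) uses baseline information to keep the arms of a trial comparable as units arrive. Classical schemes, such as stratified blocks and minimization (Pocock and Simon, 1975; Hu and Hu, 2012), act on a few discrete factors. Newer schemes balance general features of continuous covariates (Ma et al., 2024; Liu et al., 2025), and response-adaptive schemes also react to outcomes. Under any of them, covariate adjustment at the analysis stage can recover information that the design did not use.

The theory of adjustment is well developed when assignments depend only on strata (Bugni et al., 2018, 2019; Ye et al., 2023; Bannick et al., 2025). Ma, Wu and Zhang (2026), henceforth MWZ, unify much of it by calibrating on a vector of $d$ information proxies within each of $K$ strata. Their main theorem gives a normal limit that is the same for all such designs. The limiting variance can be estimated, cannot increase when proxies are added, and equals the bound of Rafi (2023) under a span condition. They allow $Kd=o(\sqrt n)$. Gu et al. (2025) reach $d=o(n)$ for fixed $K$ with a different estimator, under the same restriction on the design.

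This restriction is substantive. Balancing a continuous covariate can inflate the imbalance of other functions of it, and unequal allocation can shift that imbalance away from zero (Liu et al., 2025; Zhang, 2026). Recent work avoids these effects by changing the design (Zhang, 2026; Fang and Ma, 2026; Tao and Zhang, 2026). For a given design, one can weight each unit by the inverse of its assignment probability (Hadad et al., 2021; Zhan et al., 2021). With a biased coin of probability $3/4$, this raises the residual variance by a third, and it is unavailable for deterministic rules.

The closest work uses the time-averaged assignment probability instead (Kato, 2021; Zhang and van der Laan, 2025). Zhang and van der Laan study a targeted estimator under sup-norm entropy conditions on the assignment rules and the outcome fits. Biased-coin rules that threshold a linear score of continuous covariates violate the first of these conditions. Armstrong (2022) and Li and Simchi-Levi (2026) prove efficiency bounds for sequential designs, and the latter attain theirs with purpose-built batched designs.

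We take a different route and reduce the experiment itself to simple randomization. Each unit receives a random score, computed from the assignment rule, and the units with the lowest scores are retained. The device is the *soft local time* of Popov and Teixeira (2015), who build a dependent sequence from a Poisson process. We run their construction backwards, in the spirit of the time change of Meyer (1971), and observe that doing so requires no knowledge of the population. It extends to arbitrary covariates the familiar arguments that reorder units within arms or strata (Melfi and Page, 2000; Bugni et al., 2018). Rejection sampling (Dudík et al., 2012) also produces independent data, but it discards a fixed fraction of the sample under a biased coin. Our contributions are as follows.

- **A finite-sample reduction.** Theorem 1 bounds the total variation distance between the retained sample and a simply randomized one. It places no lower bound on individual assignment probabilities and no stability or complexity condition on the rule.
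- **The calibration theorem for general sequential designs.** Theorem 2 obtains the conclusions of MWZ under a strictly weaker assumption on the design. Theorem 3 further allows covariate-dependent allocation, $Kd=o(n)$, and proxies with no eigenvalue or moment conditions.
- **Optimality.** Theorem 4 gives the reverse reduction, a converse to our design condition, and a proof that the rule cannot be ignored.

Section 2 sets up the framework and Section 3 discusses designs that it covers. Section 4 states the main results and Section 5 extends them. Proofs are in the Appendix. The paper is theoretical and reports no numerical study.

*Notation.* We write $d_{\rm TV}$ for total variation distance, $z_+=\max(z,0)$, and $[z]_T$ for $z$ clipped to $[-T,T]$. For an assignment probability $e$, put $e_1=e$ and $e_0=1-e$; for the rule $e_i$ of unit $i$ these are written $e_{1,i}$ and $e_{0,i}$. The positive constants $c,C$ do not depend on $n$ and may change between lines.

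## 2 A unified framework for sequential designs

### 2.1 Preliminaries

Unit $i$ has covariates $X_i$ in a standard Borel space $\mathcal X$ and potential outcomes $Y_i(0),Y_i(1)$. The vectors $W_i=(X_i,Y_i(0),Y_i(1))$ are i.i.d. with law $P$, which may depend on $n$. The stratum $B_i\in\{1,\dots,K\}$ is a function of $X_i$. We observe $O_i=(X_i,A_i,Y_i)$, where $A_i\in\{0,1\}$ and $Y_i=Y_i(A_i)$. The estimand is $\tau=\mathbb E\{Y(1)-Y(0)\}$. External data are held fixed, so both the design and the analysis may use them.

Some designs look ahead at the strata of future units. To include them, let $S_i=s(X_i)$ be a *label* with values in a finite set $\mathcal S$, known for all units at the outset. For most designs the label can be taken constant. Write $p_s=P(S_i=s)>0$ and $n_s=\#\{i\le n:S_i=s\}$. Let
$$\mathcal F_i=\sigma(\zeta,S_1,\dots,S_n,O_1,\dots,O_i),$$
where $\zeta$ is a random seed independent of the units. A design is *sequential* if, for each $i$, an $\mathcal F_{i-1}$-measurable *rule* $e_i:\mathcal X\to[0,1]$ is formed, and a fresh coin sets $A_i=1$ with probability $e_i(X_i)$.

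Fix a target allocation $\pi:\mathcal X\to(0,1)$. Let $Q$ be the law of $(X,A,Y(A))$ when $A$ is drawn with probability $\pi(X)$. Thus $Q^N$ is the law of a simply randomized experiment of size $N$. Define the *exposure* and the *shortfall* by
$$\bar e(x)=\frac1{n_{s(x)}}\sum_{i:S_i=s(x)}e_i(x),\qquad \Gamma_n(\lambda)=n\sum_{a=0}^1\int\{\lambda\pi_a(x)-\bar e_a(x)\}_+\,P_X(dx),\tag{2.1}$$
with $\bar e(x)=\pi(x)$ if $n_{s(x)}=0$. The exposure is the share of the experiment during which a unit with covariates $x$ would have been treated.

Next we recall the estimator of MWZ. Let $\xi_n:\mathcal X\to\mathbb R^d$ be the proxy vector. In stratum $k$, let $\pi_{n[k]}$ be the treated fraction, $\bar Y_{a[k]}$ the arm means and $\bar\xi_{n[k]}$ the proxy mean. For a unit in that stratum, put
$$r_i=\Big(\frac{A_i}{\pi_{n[k]}}-\frac{1-A_i}{1-\pi_{n[k]}}\Big)(Y_i-\bar Y_{A_i[k]}),\qquad \Xi_i=(A_i-\pi_{n[k]})\{\xi_n(X_i)-\bar\xi_{n[k]}\}.$$
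The weights $\hat w_i$ minimize $\sum_i(w_i-1)^2$ subject to $\sum_{i:B_i=k}w_i\Xi_i=0$ for every $k$. With $\hat\tau_{\rm sdim}$ the stratified difference in means,
$$\hat\tau_{\rm cal}=\hat\tau_{\rm sdim}+\frac1n\sum_{i=1}^n\hat w_ir_i.\tag{2.2}$$

To express its variance, let $\mathcal L(\xi)$ be the space of functions $\sum_k 1(B=k)\{\alpha_k+\beta_k^\top\xi(X)\}$, and set
$$v(\pi,f)=\sum_{a=0}^1\mathbb E\frac{\{Y(a)-f(X)\}^2}{\pi_a(X)}-\tau^2,\qquad V(\pi,\xi)=\inf_{f\in\mathcal L(\xi)}v(\pi,f).\tag{2.3}$$
Let $h_a(X)$ and $\sigma_a^2(X)$ be the conditional mean and variance of $Y(a)$ given $X$. Completing the square gives
$$v(\pi,f)=V_{\rm eff}(\pi)+\mathbb E\frac{(f-f_\pi)^2}{\pi(1-\pi)},\qquad f_\pi=(1-\pi)h_1+\pi h_0,\tag{2.4}$$
where $V_{\rm eff}(\pi)=\mathbb E\{\sigma_1^2/\pi+\sigma_0^2/(1-\pi)+(h_1-h_0-\tau)^2\}$ is the bound of Hahn (1998).

### 2.2 Construction of the estimator

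Fix $N\le n$. After the experiment has ended, proceed in three steps.

1. Draw independent standard exponential variables $\eta_1,\dots,\eta_n$, independently of the data. Give unit $i$ the *height*
$$U_i=\frac1{\pi_{A_i}(X_i)}\sum_{t\le i:\,S_t=S_i}\eta_t\,e_{A_i,t}(X_i).\tag{2.5}$$
2. For each label $s$, let $N_s=\#\{t\le N:S_t=s\}$. Retain the $N_s$ units of label $s$ with the lowest heights. Place them, in increasing order of height, in the positions $t\le N$ with $S_t=s$. Call the result $\mathbf O^*_N$.
3. Fit the proxies and compute (2.2) and its variance estimator from $\mathbf O_N^*$.

With a constant label, step 2 simply keeps the $N$ lowest units. The height measures how much opportunity for the assignment $A_i$ the design had given to the covariate value $X_i$ by the time unit $i$ arrived. The procedure therefore thins out the combinations of covariates and treatment that the design happened to favor. It evaluates the rules at most $n^2$ times and uses nothing about $P$.

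## 3 Designs covered by the framework

Our condition on the design, stated formally in Section 4, is that $\Gamma_n(\lambda)\to0$ in probability for every $\lambda<1$. For targets bounded away from 0 and 1, it holds whenever
$$\sup_x|\bar e(x)-\pi(x)|\xrightarrow{p}0.\tag{3.1}$$

### 3.1 Stratified designs

MWZ assume that the assignments are independent of the units given all the strata, and that $\max_k|\pi_{n[k]}-\pi_{[k]}|\to0$ in probability. The assignments can then be represented as a function of the strata and a seed. Take $S_i=B_i$ and $e_i\equiv A_i$. The exposure is $\pi_{n[k]}$, so their second condition is exactly (3.1).

The label may also be finer than the strata of the analysis. Hence one may run minimization on several factors and calibrate only on their main effects, which MWZ do not cover.

### 3.2 Designs that balance features

Let $\phi:\mathcal X\to\mathbb R^q$ be a feature map and $\pi^\circ\in(0,1)$ a nominal allocation. Following Ma et al. (2024) and Liu et al. (2025), take a constant label and put
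$$\Lambda_i=\sum_{t\le i}(A_t-\pi^\circ)\phi(X_t),\qquad e_i(x)=\ell\{\Lambda_{i-1}^\top\phi(x)\}.\tag{3.2}$$
Here $\ell:\mathbb R\to[\epsilon,1-\epsilon]$ is non-increasing, $\epsilon>0$, and $\ell(-\infty)>\pi^\circ>\ell(\infty)$. Let $\mu$ be the law of $(A-\pi^\circ)\phi(X)$ for an independent fair coin $A$. Let $\mathbb G$ be the closed additive group generated by the support of $\mu$.

**Proposition 1.** *Fix $\phi$, $\ell$ and $P_X$. Suppose that $\mathbb E\|\phi(X)\|^4<\infty$ and that some convolution power of $\mu$ is not singular with respect to Haar measure on $\mathbb G$. Then there is a function $\pi:\mathcal X\to[\epsilon,1-\epsilon]$ such that*
$$\sup_x\mathbb E\Big|\sum_{i\le n}\{e_i(x)-\pi(x)\}\Big|^3\le Cn^{3/2},\qquad \mathbb E\,\Gamma_n(1-\delta)\le Cn^{-1/2}\delta^{-2}\quad(0<\delta<1).\tag{3.3}$$
*If $\pi^\circ=1/2$ and $\ell(-u)=1-\ell(u)$, then $\pi\equiv1/2$.*

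The non-singularity condition holds if $\phi(X)$ has a density. For rational $\pi^\circ$, it also holds for the weighted indicator features of minimization, and for $\phi(X)=(1,X)$ when $X$ has a density. The recurrence argument in the proof follows Hu and Hu (2012) and Ma et al. (2024). Under unequal allocation $\pi(x)$ may differ from $\pi^\circ$; this is the shift, which Section 5.1 handles.

The next example shows that the conclusion of MWZ can fail on the full sample, even when the balanced covariate is used as the proxy. Let $X$ be symmetric, with $P(X=0)=0$, $\mathbb EX^2=1$ and $\mathbb E|X|^3<\infty$, and put $\gamma=(\mathbb E|X|)^2$. Let $K=1$, $\xi(X)=X$ and $Y(1)=Y(0)=\operatorname{sign}(X)+\sigma\varepsilon$, where $\sigma>0$ and $\varepsilon$ is an independent standard normal variable.

**Proposition 2.** *Let $\Lambda_i=\sum_{t\le i}(2A_t-1)X_t$ and $e_i(x)=\{1-\rho\operatorname{sign}(\Lambda_{i-1}x)\}/2$, with $0<\rho\le1$. Then (3.1) holds with $\pi\equiv1/2$, and $V(\pi,\xi)=4(\sigma^2+1-\gamma)$. On the full sample, however,*
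$$\sqrt n(\hat\tau_{\rm cal}-\tau)\xrightarrow{d}N\Big(0,\;4\Big\{\sigma^2+\frac{1-\gamma}{\gamma}\Big\}\Big).$$

The inflation is unbounded as $\gamma\to0$. For $\gamma<1/2$, balancing and adjusting together do worse than doing neither. Theorem 2 restores the variance $V(\pi,\xi)$, also for the deterministic rule $\rho=1$.

### 3.3 Response-adaptive designs

The rules may depend on earlier outcomes in any way. If $\sup_x|e_i(x)-\pi(x)|\to0$ in probability as $i\to\infty$, then (3.1) follows by averaging. Convergence of the individual rules is not needed: they may oscillate between 0 and 1 throughout the experiment.

## 4 Asymptotic properties

We use the following assumptions.

**Assumption 1.** *There is $\kappa\in(0,1]$ with $\mathbb E|Y(a)|^{2+\kappa}\le C$ for $a=0,1$.*

**Assumption 2** (Treatment assignment).

1. *The design is sequential, its rules are known to the analyst, and $\epsilon\le\pi\le1-\epsilon$ for a constant $\epsilon>0$.*
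2. *$\Gamma_n(\lambda)\xrightarrow{p}0$ for every $\lambda<1$, and $n\min_sp_s/\log(2|\mathcal S|)\to\infty$.*

**Assumption 3.** *$P$, $K$ and $d$ are fixed, and $\pi(x)=\pi_{[k]}$ on stratum $k$. There are non-random $\xi_n^*$ with bounded $(2+\kappa)$th moments such that, when $\xi_n$ is fitted to $n$ simply randomized units, the following hold.*

1. *The non-zero eigenvalues of each $\operatorname{Cov}\{\xi_n^*(X)\mid B=k\}$ are bounded away from zero.*
2. *In each stratum, the sample mean of $\|\xi_n-\xi_n^*\|^2$ is $o_P(1)$, and the difference between the arm means of $\xi_n-\xi_n^*$ is $o_P(n^{-1/2})$.*
3. *The Moore–Penrose inverse of each $n^{-1}\sum_{i:B_i=k}\Xi_i\Xi_i^\top$ is $O_P(1)$.*
4. *$V(\pi,\xi_n^*)-\operatorname{Var}[\mathbb E\{Y(1)-Y(0)\mid B\}]$ is bounded away from zero.*

Assumption 2 replaces the design assumption of MWZ and contains it, by Section 3.1. Its requirement on $p_s$ is void for a constant label, and MWZ impose it on the strata in their Lemma 1. Assumption 3 is their condition on the proxies, which we need only under simple randomization.

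Under Assumptions 1 and 3 and simple randomization, Theorem 1 of MWZ states that
$$\frac{\sqrt n(\hat\tau_{\rm cal}-\tau)}{V(\pi,\xi_n^*)^{1/2}}\xrightarrow{d}N(0,1),\qquad \hat\varsigma^2=V(\pi,\xi_n^*)+o_P(1),\tag{4.1}$$
where $\hat\varsigma^2$ is their plug-in variance estimator. (We center its between-stratum term at $\hat\tau_{\rm sdim}$, as is needed when $\pi_{[k]}$ varies with $k$.) Their Theorem 3 gives (4.1) for diverging $K$ and $d$ under their Assumption 4.

Our first result needs no condition on the outcomes or the proxies.

**Theorem 1.** *Suppose that Assumption 2(1) holds.*

*(i) If $0<4\delta<\lambda\le1$ and $N\le(\lambda-4\delta)n$, then*
$$d_{\rm TV}\{\operatorname{law}(\mathbf O_N^*),Q^N\}\le\mathbb E\min\{1,\Gamma_n(\lambda)\}+\sum_{s\in\mathcal S}(4+np_s)\exp(-\epsilon^2\delta^2np_s/4).\tag{4.2}$$

*(ii) If Assumption 2(2) also holds, there is a sequence $\delta_n\to0$ such that this distance tends to zero whenever $N\le(1-\delta_n)n$.*

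The bound guides the choice of $N$. Suppose that the label is constant and the error in (3.1) is $O_P(n^{-1/2})$. Taking $\delta=1-\lambda=n^{-1/2}\log n$ discards only $O(\sqrt n\log n)$ units. Under Proposition 1 one may take $\delta=1-\lambda=n^{-1/5}$.

Part (i) is also useful when the exposure does not converge. If all rules lie in $[\epsilon,1-\epsilon]$, then $\Gamma_n(2\epsilon)=0$ for $\pi\equiv1/2$, so a fraction of the sample close to $2\epsilon$ can always be retained.

From now on, $N$ is any sequence with $N/n\to1$ that is allowed by part (ii).

**Theorem 2.** *Suppose that Assumption 2 holds, and compute $\hat\tau_{\rm cal}$ and $\hat\varsigma^2$ from the retained sample. Their joint law is within $o(1)$, in total variation, of their law in a simply randomized experiment of size $N$. In particular, under Assumptions 1 and 3,*
$$\frac{\sqrt n(\hat\tau_{\rm cal}-\tau)}{V(\pi,\xi_N^*)^{1/2}}\xrightarrow{d}N(0,1),\qquad \hat\varsigma^2=V(\pi,\xi_N^*)+o_P(1).$$
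*The same holds for diverging $K$ and $d$ whenever the hypotheses of Theorem 3 of MWZ hold for the simply randomized experiment. The variance does not increase when proxies are added, and it equals $V_{\rm eff}(\pi)$ if $f_\pi\in\mathcal L(\xi_N^*)$.*

Thus one limit law and one variance estimator serve every design satisfying Assumption 2, however inaccurate the proxies are. The transfer is not specific to (2.2). It applies equally to the other discrepancy measures of MWZ and to the estimator of Gu et al. (2025).

The method has costs. It needs the rules themselves, and it uses auxiliary randomization. Averaging the point estimate over that randomization cannot increase any convex risk, but our distributional results concern a single draw. Designs that see all the covariates in advance, such as rerandomization and offline matching, are not covered.

## 5 Extensions

### 5.1 Covariate-dependent allocation and a diverging number of constraints

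We now let $\pi(x)$ vary within strata, and we let $\xi$ be any non-random map, for example one learned from external data. We use the weighted least squares form of adjustment (Rubin and van der Laan, 2008), with truncation as in Györfi et al. (2002).

Index the retained units by $t=1,\dots,N$, and put $H_t=(2A_t-1)/\pi_{A_t}(X_t)$. Set
$$D=K(d+1),\quad \varrho=N/D,\quad m=\lceil D\varrho^{1/2}\rceil,\quad J=\lceil\varrho^{1/4}\rceil,\quad T=\log\varrho.$$
Split the first $Jm$ units into groups $I_1,\dots,I_J$ of size $m$, and compute
$$\tilde f_j\in\arg\min_{f\in\mathcal L(\xi)}\sum_{t\in I_j}H_t^2\{[Y_t]_T-f(X_t)\}^2,\qquad \hat f=\frac1J\sum_{j=1}^J[\tilde f_j]_T,$$
using the minimum-norm coefficient vector in each fit. Let $\tilde\tau$ and $\tilde\varsigma^2$ be the sample mean and variance of $H_t\{Y_t-\hat f(X_t)\}$ over $t>Jm$.

**Theorem 3.** *Suppose that Assumptions 1 and 2 hold, $K(d+1)=o(n)$, and $\liminf V_{\rm eff}(1/2)>0$. Then*
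$$\frac{\sqrt n(\tilde\tau-\tau)}{\tilde\varsigma}\xrightarrow{d}N(0,1),\qquad V_{\rm eff}(\pi)-o_P(1)\le\tilde\varsigma^2\le V(\pi,\xi)+o_P(1).\tag{5.1}$$
*For the designs of Proposition 1, $\pi$ need not be known. Set aside the first $n_0=\lceil n^{5/6}\rceil$ units, and treat the others with the target $\hat\pi=n_0^{-1}\sum_{i\le n_0}e_i$ and $N=\lfloor(1-5n^{-1/10})(n-n_0)\rfloor$. Then the normal limit and the upper bound in (5.1) continue to hold.*

The second statement corrects the shift at the analysis stage, without altering the design. The variance is then governed by the allocation $\pi(x)$ that the design actually delivers. The argument for independent data uses standard tools, and the novelty lies in the class of designs.

### 5.2 Optimality

**Theorem 4.**

*(i) Suppose that Assumption 2 holds, and fix $\lambda>1$. There is a randomized map, depending on the design and on $\pi$ but not on $P$, that turns a sample from $Q^{\lceil\lambda n\rceil}$ into a sample whose law is within $o(1)$ of that of $(O_1,\dots,O_n)$ in total variation.*

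*(ii) Let the label be constant and $0<\lambda<1$. Suppose that some procedure selects $N$ distinct units, with $\liminf N/n>\lambda$, whose law is within $o(1)$ of $Q^N$ in total variation. Then the shortfall (2.1), computed with $\mathbb E\bar e$ in place of $\bar e$, tends to zero.*

*(iii) Let $0<\theta_n\le1/4$ and $\theta_n\to0$. No estimator based on $O_1,\dots,O_n$ alone has error $o_P(\theta_n)$ along every sequence of populations and designs satisfying Assumptions 1 and 2 with $\pi\equiv1/2$.*

Theorem 1 and part (i) place the experiment between simply randomized experiments of sizes $(1-o(1))n$ and $(1+o(1))n$. Consider any class of populations on which Assumption 2 holds uniformly. Every minimax lower bound for simple randomization with bounded loss then applies to the design, with $n$ replaced by $(1+o(1))n$. This includes the local asymptotic minimax bound $V_{\rm eff}(\pi)$, which Theorems 2 and 3 attain under the span condition.

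By part (ii), for non-random rules and a constant label, Assumption 2(2) is necessary and sufficient for a subsample of size $(1-o(1))n$ to be asymptotically simply randomized. We do not claim that it is necessary for (4.1). Part (iii) adapts an argument of Robins and Ritov (1997), and shows that an analysis valid over the whole class has to use the rule.

## Appendix A Some useful lemmas

Write $o=(x,a,y)$ and $\nu=\sum_sQ(\cdot\mid S=s)$. Define
$$g_i(o)=1\{s(x)=S_i\}\frac{e_{a,i}(x)}{\pi_a(x)},\qquad G_i=\sum_{t\le i}g_t,\qquad L_i=\sum_{t\le i}\eta_tg_t.$$
Then $0\le g_i\le1/\epsilon$, $U_i=L_i(O_i)$, and $G_n(o)=n_{s(x)}\bar e_a(x)/\pi_a(x)$.

Let $\mathcal G_i=\mathcal F_i\vee\sigma(\eta_1,\dots,\eta_i)$. Given $\mathcal G_{i-1}$, the vector $W_i$ has law $P(\cdot\mid S=S_i)$. Hence $O_i$ has conditional density $g_i$ with respect to $\nu$, and $\eta_i$ is independent of it.

**Lemma 1.** *On an extension of the probability space there is a Poisson process $\Pi$ of points $(o,u)$, $u>0$, with intensity $\nu(do)\,du$ and independent of $\mathcal F_0$, with the following properties. Its points with $u\le L_n(o)$ are exactly $(O_i,U_i)$, $i\le n$. Given $\mathcal G_n$, its other points form a Poisson process with the same intensity on $\{u>L_n(o)\}$.*

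*Proof.* Let $\Pi'$ be an independent Poisson process with intensity $\nu(do)\,du$. Let $\Pi$ consist of the points $(O_i,U_i)$ and the points $(o,L_n(o)+u)$ for $(o,u)\in\Pi'$. The two stated properties hold by construction. It remains to find the law of $\Pi$ given $\mathcal F_0$.

Take a bounded measurable $\varphi\ge0$ that vanishes for large $u$, and put
$$M_i=\exp\Big\{-\sum_{t\le i}\varphi(O_t,U_t)+\int\!\!\int_0^{L_i(o)}(1-e^{-\varphi(o,u)})\,du\,\nu(do)\Big\}.$$
Condition on $\mathcal G_{i-1}$, and define
$$\chi(t)=\int g_i(o)\exp[-\varphi\{o,L_{i-1}(o)+tg_i(o)\}]\,\nu(do).$$
This is the conditional mean of $e^{-\varphi(O_i,U_i)}$ given $\eta_i=t$. Since $\int g_i\,d\nu=1$, a change of variable gives
$$\int\!\!\int_{L_{i-1}(o)}^{L_{i-1}(o)+tg_i(o)}(1-e^{-\varphi})\,du\,d\nu=t-\int_0^t\chi.$$
The left side is bounded in $t$, so $\int_0^\infty\chi=\infty$. Therefore
$$\mathbb E\Big(\frac{M_i}{M_{i-1}}\,\Big|\,\mathcal G_{i-1}\Big)=\int_0^\infty e^{-t}\chi(t)\exp\Big(t-\int_0^t\chi\Big)dt=1,$$
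and $\mathbb E(M_n\mid\mathcal F_0)=1$. Integrating out $\Pi'$ first, we obtain
$$\mathbb E\Big[\exp\Big\{-\sum_{(o,u)\in\Pi}\varphi(o,u)\Big\}\,\Big|\,\mathcal F_0\Big]=\exp\Big\{-\int\!\!\int_0^\infty(1-e^{-\varphi})\,du\,d\nu\Big\}\,\mathbb E(M_n\mid\mathcal F_0).$$
This is the Laplace functional of the asserted Poisson process. ∎

Define the *ideal sample* of size $N$ by applying step 2 of Section 2.2 to all the points of $\Pi$, with $u$ as the height. If $N>n$, first append independent labels $S_{n+1},\dots,S_N$ with probabilities $p_s$.

**Lemma 2.** *The ideal sample has law $Q^N$. It is independent of $\zeta$ and of the sequences of ordered heights, which are independent unit-rate Poisson processes, one for each label.*

*Proof.* The restrictions of $\Pi$ to different labels are independent. For label $s$, the heights form a unit-rate Poisson process. The marks, ordered by height, are i.i.d. $Q(\cdot\mid S=s)$ and independent of the heights. The labels $S_t$ are i.i.d. with probabilities $p_s$, and the labels, $\zeta$ and $\Pi$ are mutually independent. Filling each position with the next mark of its label thus gives i.i.d. draws from $\sum_sp_sQ(\cdot\mid S=s)=Q$. ∎

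## Appendix B Proofs for the main theorems

### B.1 Proof of Theorem 1

(i) Put $u_s=(\lambda-2\delta)np_s$. Let $\Omega_0\in\mathcal F_0$ be the event that, for every $s$,
$$(1-\delta)np_s\le n_s\le2np_s,\qquad N_s\le(\lambda-3\delta)np_s.$$
Let $\Omega_1$ be the event that, for every $s$, $\Pi$ has at least $(\lambda-3\delta)np_s$ points of label $s$ and height at most $u_s$. Binomial and Poisson Chernoff bounds give
$$\Pr(\Omega_0^c)+\Pr(\Omega_1^c)\le4\sum_se^{-\delta^2np_s/3}.\tag{B.1}$$

On $\Omega_0\cap\Omega_1$, the retained sample equals the ideal sample unless some unobserved point $(o,u)$ of $\Pi$ has $u\le u_{s(x)}$. By Lemma 1, the probability of such a point given $\mathcal G_n$ is at most
$$\min\Big[1,\int\{u_{s(x)}-L_n(o)\}_+\,\nu(do)\Big].$$
Writing $s=s(x)$, we have
$$(u_s-L_n)_+\le(u_s+\delta np_s-G_n)_++np_s\,1(L_n<G_n-\delta np_s).\tag{B.2}$$

On $\Omega_0$, the first term of (B.2) is at most $np_s(\lambda-\bar e_a/\pi_a)_+$, because $\lambda-\delta\le(1-\delta)\lambda$. The integral of this bound with respect to $\nu$ is $\Gamma_n(\lambda)$.

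For the second term, recall that the $\eta_i$ are independent of $\mathcal F_n$, and that $\mathbb Ee^{-b(\eta_i-1)}\le e^{b^2/2}$ for $b\ge0$. On $\Omega_0$ we have $\sum_ig_i(o)^2\le2np_s/\epsilon^2$. Hence, for each $o$,
$$\Pr\{L_n(o)<G_n(o)-\delta np_s\mid\mathcal F_n\}\le\exp(-\epsilon^2\delta^2np_s/4).$$
Each label has $\nu$-mass one, so Fubini's theorem bounds the expected integral of the second term on $\Omega_0$ by $\sum_snp_s\exp(-\epsilon^2\delta^2np_s/4)$. Adding (B.1) and using Lemma 2 proves (4.2).

(ii) Fix $\delta<1/5$ and $\lambda=1-\delta$. The first term of (4.2) tends to zero by Assumption 2(2). The second is at most $C|\mathcal S|\exp(-cn\min_sp_s)$, which also tends to zero. So the distance vanishes uniformly over $N\le(1-5\delta)n$. A diagonal argument gives $\delta_n$. ∎

### B.2 Proof of Theorem 2

The estimators are functions of the retained sample and of any independent randomness used to fit the proxies. Total variation cannot increase under such a map, so Theorem 1 gives the first assertion. The limits follow from (4.1) at sample size $N$, because $N/n\to1$.

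We check that (2.3) is the variance in MWZ. In stratum $k$, let $\tau_k$ be the average effect, $\Sigma_k=\operatorname{Cov}(\xi\mid B=k)$, and
$$c_k=\operatorname{Cov}\{\xi,(1-\pi_{[k]})Y(1)+\pi_{[k]}Y(0)\mid B=k\}.$$
Minimizing over $(\alpha_k,\beta_k)$ gives
$$V(\pi,\xi)=\sum_kP(B=k)\Big[(\tau_k-\tau)^2+\frac{\operatorname{Var}\{Y(1)\mid B=k\}}{\pi_{[k]}}+\frac{\operatorname{Var}\{Y(0)\mid B=k\}}{1-\pi_{[k]}}-\frac{c_k^\top\Sigma_k^+c_k}{\pi_{[k]}(1-\pi_{[k]})}\Big],$$
which is their expression. Adding proxies enlarges $\mathcal L(\xi)$ and so cannot raise the infimum. The last assertion follows from (2.4). ∎

### B.3 Proof of Theorem 3

By Theorem 1 we may assume that the retained sample has law $Q^N$. Note that $\varrho\to\infty$ and $Jm=o(N)$.

Let $R(f)=\mathbb E_Q[H^2\{Y-f(X)\}^2]=v(\pi,f)+\tau^2$. Let $R_T$ be the same risk with $[Y]_T$ in place of $Y$, and let $\hat R_j$ be the empirical version of $R_T$ on $I_j$. By Minkowski's inequality and Assumption 1, for every square-integrable $f$,
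$$|R(f)^{1/2}-R_T(f)^{1/2}|\le CT^{-\kappa/2}.\tag{B.3}$$
Choose $f^*\in\mathcal L(\xi)$ with $v(\pi,f^*)\le V(\pi,\xi)+1/n$. Since $0\in\mathcal L(\xi)$, we have $R(f^*)\le C$.

The space $\mathcal L(\xi)$ has dimension at most $D$. Its clipped functions therefore form a VC-subgraph class of index at most $D+2$ (van der Vaart and Wellner, 1996, Lemmas 2.6.15 and 2.6.18). On $[-T,T]$ the loss is $4T/\epsilon^2$-Lipschitz in the prediction. Symmetrization, contraction and the entropy integral bound give
$$\mathbb E\sup_{f\in\mathcal L(\xi)}|\hat R_j([f]_T)-R_T([f]_T)|\le CT^2(D/m)^{1/2}\le CT^2\varrho^{-1/4}.$$
Clipping the prediction of a clipped outcome cannot increase the loss, so $\hat R_j([\tilde f_j]_T)\le\hat R_j(\tilde f_j)\le\hat R_j(f^*)$. Thus
$$\mathbb E\,R_T([\tilde f_j]_T)\le R_T(f^*)+CT^2\varrho^{-1/4}.$$
The variables $R_T([\tilde f_j]_T)$ are i.i.d. and bounded by $CT^2$. Convexity and Chebyshev's inequality yield $R_T(\hat f)\le R_T(f^*)+O_P(T^2\varrho^{-1/8})$. With (B.3) and (2.4), this gives
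$$c\le V_{\rm eff}(1/2)/2\le V_{\rm eff}(\pi)\le v(\pi,\hat f)\le V(\pi,\xi)+o_P(1)$$
for large $n$.

Given the first $Jm$ units, the remaining terms $H_t\{Y_t-\hat f(X_t)\}$ are i.i.d. with mean $\tau$ and variance $v(\pi,\hat f)$. Their $(2+\kappa)$th moments are at most $C(\log N)^{2+\kappa}$. Lyapunov's theorem gives conditional asymptotic normality. The von Bahr–Esseen inequality, with exponent $1+\kappa/2$, gives $\tilde\varsigma^2=v(\pi,\hat f)+o_P(1)$. This proves (5.1).

The argument for independent data holds along every sequence of targets in $[\epsilon,1-\epsilon]$, and hence uniformly in the target. For the second statement, condition on $\mathcal F_{n_0}$. Then $\hat\pi$ is fixed, and the later units form a sequential experiment. Let $\bar e$ be their exposure.

By (3.3), $\sup_x\mathbb E|\bar e(x)-\hat\pi(x)|^3\le Cn^{-5/4}$. Moreover,
$$\{(1-\delta)\hat\pi_a-\bar e_a\}_+\le(|\bar e-\hat\pi|-\epsilon\delta)_+\le|\bar e-\hat\pi|^3/(\epsilon\delta)^2.\tag{B.4}$$
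The expected shortfall at $\lambda=1-\delta$ is thus at most $Cn^{-1/4}\delta^{-2}$, which vanishes for $\delta=n^{-1/10}$. Applying Theorem 1(i) conditionally gives (5.1) with $\hat\pi$ in place of $\pi$. Finally, $V(\hat\pi,\xi)\le v(\hat\pi,f^*)$, and Fubini's theorem gives
$$\mathbb E|v(\hat\pi,f^*)-v(\pi,f^*)|\le C\sup_x\mathbb E|\hat\pi(x)-\pi(x)|\to0.\qquad∎$$

### B.4 Proof of Theorem 4

(i) Let $N'=\lceil\lambda n\rceil$. By Lemma 2, a sample from $Q^{N'}$ and fresh randomness can be used to generate, with the correct joint law, the seed, the labels, and the lowest $N'_s$ points of $\Pi$ for each label $s$.

Start from $L_0=0$. At step $i$, form $g_i$ from the history generated so far. Among the unused points with $g_i(o)>0$, select the one that minimizes $\{u-L_{i-1}(o)\}/g_i(o)$. Call its mark $O_i$ and the minimum $\eta_i$, and update $L_i$. If no point is available, return an arbitrary output. This is the construction of Popov and Teixeira (2015), and it does not use $P$.

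In the coupling of Lemma 1, the point $(O_i,U_i)$ has ratio $\eta_i$. Every other unused point lies strictly above $L_i$ and so has a larger ratio. The algorithm therefore reproduces the experiment, provided that all observed points are among those supplied. We show that this has probability tending to one.

Put $\delta=\min\{1,(\lambda-1)/7\}$ and $u_s=(1+4\delta)np_s$. For large $n$ we have $1/\epsilon\le\delta np_s$ for all $s$. With probability tending to one, $n_s\le(1+\delta)np_s$ for all $s$. On this event,
$$\begin{aligned}\sum_i\Pr\{G_i(O_i)>u_{S_i}\mid\mathcal F_{i-1}\}&=\int\sum_ig_i\,1(G_i>u_{s(x)})\,d\nu\le\int(G_n-u_{s(x)}+1/\epsilon)_+\,d\nu\\&\le2n\sum_a\int\{\bar e_a-(1+\delta)\pi_a\}_+\,dP_X\le2\Gamma_n(1-\epsilon\delta).\end{aligned}$$
The last step uses $\bar e_a-\pi_a=\pi_{1-a}-\bar e_{1-a}$.

For adapted events $\mathcal A_i$ and $b>0$, stopping before the sum of conditional probabilities exceeds $b$ shows that
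$$\Pr\Big(\bigcup_i\mathcal A_i\Big)\le b+\Pr\Big\{\sum_i\Pr(\mathcal A_i\mid\mathcal F_{i-1})>b\Big\}.$$
Hence $G_i(O_i)\le u_{S_i}$ for all $i$, with probability tending to one.

Given $\mathcal F_n$, the difference $U_i-G_i(O_i)$ is a sum of at most $n_{S_i}$ independent centered exponential variables with coefficients at most $1/\epsilon$. Bernstein's inequality and a union bound show that $U_i\le(1+5\delta)np_{S_i}$ for all $i$, with probability tending to one. By Chernoff bounds, with probability tending to one and for every $s$, $\Pi$ has at most $(1+6\delta)np_s$ points of label $s$ below that height, while $N'_s\ge(1+6\delta)np_s$. So all observed points are supplied.

(ii) Let $\mathcal D=\{(x,a):\mathbb E\bar e_a(x)<\lambda\pi_a(x)\}$ and $b=nQ\{(X,A)\in\mathcal D\}$. The shortfall in question is at most $b$, and the expected number of all units in $\mathcal D$ is at most $\lambda b$.

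Under $Q^N$, the number of units in $\mathcal D$ has mean $Nb/n$ and second moment at most $b+b^2$. Couple the selected sample with $Q^N$ so that they differ with probability $\beta_n\to0$. The Cauchy–Schwarz inequality gives
$$\lambda b\ge Nb/n-\{(b+b^2)\beta_n\}^{1/2}.$$
For large $n$, it follows that $(N/n-\lambda)^2\,b/(1+b)\le\beta_n$, so $b\to0$.

(iii) Let $X$ be uniform on $n^3$ points, let $Y(a)\in\{-1,1\}$, and take a constant label. For signs $z(x)\in\{-1,1\}$, consider two experiments.

- In the first, $e_i\equiv1/2$ and $h_a(x)=z(x)/2$, so $\tau=0$.
- In the second, $e_i(x)=1/2+\theta_nz(x)$ and $h_a(x)=z(x)/2-(2a-1)\theta_n$, so $\tau=-2\theta_n$.

Both satisfy Assumptions 1 and 2. Draw the signs independently and uniformly. The $X_i$ are distinct with probability at least $1-1/n$. Given distinct values, the pairs $(A_i,Y_i)$ are i.i.d. and each $A_i$ is a fair coin.

In the second experiment $\mathbb E\{z(X_i)\mid A_i\}=2\theta_n(2A_i-1)$, so $\mathbb E(Y_i\mid A_i)=0$, as in the first. The two mixtures are therefore within $1/n$ in total variation. An error of $o_P(\theta_n)$ along every sequence would hold uniformly in the signs and would distinguish the mixtures, a contradiction. ∎

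### B.5 Proof of Proposition 1

The process $\Lambda_i$ is a Markov chain on $\mathbb G$. Its kernel $\mathsf P$ is at least $2\epsilon$ times the kernel of the random walk with step law $\mu$.

**Compact sets are petite.** For $b$ in the support of $\phi(X)$, the support of $\mu$ contains $(1-\pi^\circ)b$ and $-\pi^\circ b$. A closed subsemigroup of a line with elements of both signs is a group. So the closed semigroup generated by the support of $\mu$ is all of $\mathbb G$.

The convolution of two bounded integrable densities is continuous. Hence some power $\mu^{*r}$ dominates a positive multiple of Haar measure on a ball $\mathbb B(z,2\beta)$ in $\mathbb G$. From any $y\in\mathbb G$, the walk reaches $\mathbb B(0,\beta/2)$ with positive probability after some number of steps. The same steps take every point of $\mathbb B(y,\beta/2)$ into $\mathbb B(0,\beta)$. After $r$ more steps, the law dominates a positive multiple of Haar measure on $\mathbb B(z,\beta)$. A finite cover shows that compact sets are petite, and the chain is irreducible with respect to this measure.

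**Drift.** Let $\Delta$ be the increment from state $y$. Since $\{\ell(u)-\pi^\circ\}u\le-c|u|+C$, and $y\mapsto\mathbb E|y^\top\phi(X)|$ is a norm on the span of $\mathbb G$, we have $\mathbb E\,y^\top\Delta\le-c\|y\|+C$. Also $\|\Delta\|\le\|\phi(X)\|$. The inequality
$$\|y+\Delta\|\le\|y\|+\frac{2y^\top\Delta+\|\Delta\|^2}{2\|y\|}$$
shows that $F(y)=C\|y\|$, with $C$ large, satisfies $\mathsf PF\le F-1+C'1_{\mathcal C}$ for a compact set $\mathcal C$ and a constant $C'$. Expanding the fourth power gives $\mathbb E\|y+\Delta\|^4\le\|y\|^4-c\|y\|^3+C$. Summing over time yields $\sum_{i\le n}\mathbb E\|\Lambda_i\|^3\le Cn$.

**Poisson equation.** We use Theorem 2.3 of Glynn and Meyn (1996). An irreducible chain satisfying the above drift condition, with $F$ finite and $\mathcal C$ petite, has a unique invariant probability $\varpi$. Moreover, there is a constant $C$ such that, for every measurable $|\psi|\le1$, the equation $\hat\psi-\mathsf P\hat\psi=\psi-\varpi\psi$ has a solution with $|\hat\psi|\le C(1+F)$.

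Apply this to $\psi(y)=\ell\{y^\top\phi(x)\}$ and put $\pi(x)=\varpi\psi$. Then
$$\sum_{i\le n}\{e_i(x)-\pi(x)\}=\sum_{i\le n}\{\hat\psi(\Lambda_i)-\mathsf P\hat\psi(\Lambda_{i-1})\}+\hat\psi(\Lambda_0)-\hat\psi(\Lambda_n).$$
By Burkholder's inequality, the third absolute moment is at most $Cn^{1/2}\sum_{i\le n}\mathbb E(1+\|\Lambda_i\|^3)\le Cn^{3/2}$, uniformly in $x$. The bound on the shortfall follows from (B.4) with $\pi$ in place of $\hat\pi$.

In the symmetric case, $-\Lambda_i$ has the same kernel as $\Lambda_i$. By uniqueness $\varpi$ is symmetric, so $\pi\equiv1/2$. ∎

### B.6 Proof of Proposition 2

Put $Z_i=(2A_i-1)\operatorname{sign}(X_i)$. Given $\mathcal F_{i-1}$, this sign is independent of $(X_i,\varepsilon_i)$ and has mean $-\rho\operatorname{sign}(\Lambda_{i-1})$. Since $\Lambda_i=\Lambda_{i-1}+Z_i|X_i|$,
$$\mathbb E(\Lambda_i^2\mid\mathcal F_{i-1})=\Lambda_{i-1}^2-2\rho\sqrt\gamma\,|\Lambda_{i-1}|+1.$$
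Thus $\sum_{i<n}\mathbb E|\Lambda_i|\le Cn$ and $\mathbb E|\Lambda_n|\le\mathbb E|\Lambda_i|+\sqrt{n-i}$. Averaging over the last $\lceil n^{2/3}\rceil$ values of $i$ gives $\Lambda_n=O_P(n^{1/3})$.

The process $\Lambda_n+\rho\sqrt\gamma\sum_{i<n}\operatorname{sign}(\Lambda_i)$ is a martingale with variance at most $n$. So $\sum_{i<n}\operatorname{sign}(\Lambda_i)=O_P(\sqrt n)$, which proves (3.1). The value of $V(\pi,\xi)$ follows by projecting $\operatorname{sign}(X)$ on $X$.

By symmetry of $X$, the variables $2A_i-1$ are martingale differences, so the treated fraction satisfies $\pi_n=1/2+O_P(n^{-1/2})$. The calibration correction is $-\hat\beta\,n^{-1}\sum_i\Xi_i$, where $\hat\beta=\sum_i\Xi_ir_i/\sum_i\Xi_i^2=O_P(1)$ and
$$\frac1n\sum_i\Xi_i=\frac{\Lambda_n}{2n}-(\pi_n-1/2)\bar X=o_P(n^{-1/2}).$$
Since $\sum_iY_i=O_P(\sqrt n)$, it follows that $\hat\tau_{\rm cal}=\{2+o_P(1)\}n^{-1}\sum_i(2A_i-1)Y_i+o_P(n^{-1/2})$. Finally,
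$$\sum_i(2A_i-1)Y_i=\sum_i\big\{Z_i(1-|X_i|/\sqrt\gamma)+\sigma(2A_i-1)\varepsilon_i\big\}+\Lambda_n/\sqrt\gamma.$$
The summands on the right are martingale differences with constant conditional variance $1/\gamma-1+\sigma^2$, dominated by i.i.d. square-integrable variables. The martingale central limit theorem completes the proof. ∎

## References

Armstrong, T. B. (2022). Asymptotic efficiency bounds for a class of experimental designs. arXiv:2205.02726.

Bannick, M. S., Shao, J., Liu, J., Du, Y., Yi, Y. and Ye, T. (2025). A general form of covariate adjustment in clinical trials under covariate-adaptive randomization. *Biometrika* 112, asaf029.

Bugni, F. A., Canay, I. A. and Shaikh, A. M. (2018). Inference under covariate-adaptive randomization. *Journal of the American Statistical Association* 113, 1784–1796.

Bugni, F. A., Canay, I. A. and Shaikh, A. M. (2019). Inference under covariate-adaptive randomization with multiple treatments. *Quantitative Economics* 10, 1747–1785.

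Dudík, M., Erhan, D., Langford, J. and Li, L. (2012). Sample-efficient nonstationary policy evaluation for contextual bandits. *Conference on Uncertainty in Artificial Intelligence*.

Fang, H. and Ma, W. (2026). A general (non-Markovian) framework for covariate adaptive randomization: achieving balance while eliminating the shift. arXiv:2602.22648.

Glynn, P. W. and Meyn, S. P. (1996). A Liapounov bound for solutions of the Poisson equation. *Annals of Probability* 24, 916–931.

Gu, Y., Liu, L. and Ma, W. (2025). Assumption-lean covariate adjustment under covariate adaptive randomization when $p=o(n)$. arXiv:2512.20046.

Györfi, L., Kohler, M., Krzyżak, A. and Walk, H. (2002). *A Distribution-Free Theory of Nonparametric Regression*. Springer.

Hadad, V., Hirshberg, D. A., Zhan, R., Wager, S. and Athey, S. (2021). Confidence intervals for policy evaluation in adaptive experiments. *Proceedings of the National Academy of Sciences* 118, e2014602118.

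Hahn, J. (1998). On the role of the propensity score in efficient semiparametric estimation of average treatment effects. *Econometrica* 66, 315–331.

Hu, Y. and Hu, F. (2012). Asymptotic properties of covariate-adaptive randomization. *Annals of Statistics* 40, 1794–1815.

Kato, M. (2021). Adaptive doubly robust estimator from non-stationary logging policy under a convergence of average probability. arXiv:2102.08975.

Li, J. and Simchi-Levi, D. (2026). Semiparametric efficiency in sequential experiments: characterization and design via average propensity. arXiv:2606.31190.

Liu, X., Hu, F. and Ma, W. (2025). The properties of covariate-adaptive randomization procedures with possibly unequal allocation ratio. *Annals of Applied Statistics* 19.

Ma, W., Li, P., Zhang, L.-X. and Hu, F. (2024). A new and unified family of covariate adaptive randomization procedures and their properties. *Journal of the American Statistical Association* 119, 151–162.

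Ma, W., Wu, Z. and Zhang, Z. (2026). Integrating heterogeneous information in randomized experiments: a unified calibration framework. arXiv:2603.07055.

Melfi, V. F. and Page, C. (2000). Estimation after adaptive allocation. *Journal of Statistical Planning and Inference* 87, 353–363.

Meyer, P.-A. (1971). Démonstration simplifiée d'un théorème de Knight. *Séminaire de Probabilités* V, 191–195.

Pocock, S. J. and Simon, R. (1975). Sequential treatment assignment with balancing for prognostic factors in the controlled clinical trial. *Biometrics* 31, 103–115.

Popov, S. and Teixeira, A. (2015). Soft local times and decoupling of random interlacements. *Journal of the European Mathematical Society* 17, 2545–2593.

Rafi, A. (2023). Efficient semiparametric estimation of average treatment effects under covariate adaptive randomization. arXiv:2305.08340.

Robins, J. M. and Ritov, Y. (1997). Toward a curse of dimensionality appropriate (CODA) asymptotic theory for semi-parametric models. *Statistics in Medicine* 16, 285–319.

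Rubin, D. B. and van der Laan, M. J. (2008). Empirical efficiency maximization: improved locally efficient covariate adjustment in randomized experiments and survival analysis. *International Journal of Biostatistics* 4.

Tao, Y. and Zhang, L.-X. (2026). Theoretical properties of covariate-adaptive randomization with a diverging number of covariates. arXiv:2608.13442.

van der Vaart, A. W. and Wellner, J. A. (1996). *Weak Convergence and Empirical Processes*. Springer.

Ye, T., Shao, J., Yi, Y. and Zhao, Q. (2023). Toward better practice of covariate adjustment in analyzing randomized clinical trials. *Journal of the American Statistical Association* 118, 2370–2382.

Zhan, R., Hadad, V., Hirshberg, D. A. and Athey, S. (2021). Off-policy evaluation via adaptive weighting with data from contextual bandits. arXiv:2106.02029.

Zhang, L.-X. (2026). Covariate-adaptive randomization in clinical trials without inflated variances. arXiv:2602.10760.

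Zhang, W. and van der Laan, M. (2025). Efficient statistical estimation for sequential adaptive experiments with implications for adaptive designs. arXiv:2508.09135.
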